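\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\EX}{{\mathbb{E}}}
\newcommand{\PX}{{\mathbb{P}}}

\title{The Liu-Han Extensions of the Shannon-Nyquist Sampling Theorem without Stochastic Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document} \maketitle

\begin{abstract}
Suppose that a message from a finite alphabet is sent through a continuous-time white Gaussian feedback channel over a fixed time interval. Under regularity conditions on the encoder, Liu and Han showed that the resulting mutual information is the limit, as the stepsize tends to $0$, of that of the sampled channel (the sampling theorem) and of that of the Euler-Maruyama approximation (the approximation theorem). We give a short proof of both theorems that uses no stochastic calculus. The first is already known to follow from a soft argument, and our contribution is to reduce the second to it. The samples of the true output obey the Euler-Maruyama recursion exactly once a small causal drift is added to the noise, and such a drift barely changes the distribution of the noise in total variation. The proof only requires that the channel equation have a continuous adapted solution and, for the approximation theorem, that the encoder be continuous. These assumptions are weaker than those of Liu and Han.
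\end{abstract}

\section{Introduction} \label{intro}

Ever since Shannon~\cite{sh48}, continuous-time Gaussian channels have been studied by passing to discrete time. The classical passage, through the Shannon-Nyquist sampling theorem, does not respect causality and is therefore ill suited to feedback. A white Gaussian channel with feedback is instead described~\cite{ka71, ih93} by the equation
\begin{equation} \label{channel}
Y(t)=\int_0^t g(s, M, Y_0^s) ds + B(t), \quad t \in [0, T].
\end{equation}
Here the {\em message} $M$ ranges over a finite alphabet $\mathcal{M}$, the {\em noise} $B$ is a standard Brownian motion independent of $M$, and the {\em encoder} $g$ has access to the past output $Y_0^s$.

A grid $\Delta_n \subset [0, T]$ gives two causal discrete-time versions of (\ref{channel}). One may keep only the samples $Y(\Delta_n)$ of the output, or one may run the Euler-Maruyama scheme, whose output $Y^{(n)}(\Delta_n)$ is that of a discrete-time Gaussian feedback channel. Liu and Han~\cite[Theorems 3.2 and 3.6]{lh18} proved that, as the stepsize tends to $0$,
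\begin{equation} \label{two-limits}
I(M; Y(\Delta_n)) \to I(M; Y_0^T) \quad \mbox{and} \quad I(M; Y^{(n)}(\Delta_n)) \to I(M; Y_0^T).
\end{equation}
These are their {\em sampling theorem} and {\em approximation theorem}. Both assume that $g$ is Lipschitz and of linear growth; for nested grids, the first is also proved assuming only unique solvability and two integrability conditions. The proofs are long. They combine Girsanov densities, exponential moment bounds, mean-square convergence of the scheme, estimates of log-likelihood ratios for inputs of bounded energy, and a stopping-time argument that removes the energy bound. (The companion paper~\cite{lh19} applies the same method with a stochastic process in place of $M$. We stay in the setting of~\cite{lh18}.)

Han and Shamai~\cite{hs22} later obtained rates of convergence in the sampling theorem. They also pointed out that the sampling theorem itself follows by adapting a functional-analytic argument of Gelfand and Yaglom~\cite{gy59}, whereas the approximation theorem does not appear to follow in that way. The obstacle is that $Y^{(n)}$ is not obtained by processing $Y$. Convergence of the outputs gives an inequality in one direction, by lower semicontinuity of mutual information, and it is used for that purpose in~\cite{shs23}. It does not give the other direction: if $M$ is a fair bit, then $M/n \to 0$, although $I(M; M/n)=\log 2$ for all $n$.

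In this paper we show that the approximation theorem can nevertheless be deduced from the sampling theorem by elementary means. Write the Euler-Maruyama scheme as a map $F_n$ from the message and the noise to the output. Then
\begin{equation} \label{idea}
Y^{(n)}(\Delta_n)=F_n(M, B(\Delta_n)) \quad \mbox{and} \quad Y(\Delta_n)=F_n(M, W_n(\Delta_n)),
\end{equation}
where, for continuous $g$, the process $W_n$ is $B$ plus a causal drift that tends to $0$. The two noises are close in total variation, and hence so are the two outputs, however much the feedback loop $F_n$ may amplify errors. As $\mathcal{M}$ is finite, the two outputs carry nearly the same information about $M$. The argument involves no stochastic integral, no density on path space, no moment bound and no pathwise comparison of $Y^{(n)}$ with $Y$. It gives the first limit in (\ref{two-limits}) whenever (\ref{channel}) has a solution, and the second whenever $g$ is moreover continuous.

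The ingredients have well-known antecedents. Our proof of the sampling theorem is a soft argument in the spirit of~\cite{gy59, hs22}; it is included for completeness, and we claim no novelty for it. Lemma~\ref{drift} is a weak form of the entropy-energy inequality going back to F\"{o}llmer~\cite{fo85} (see~\cite[Proposition 1]{le13}), which is usually derived from Girsanov's theorem. Girsanov's theorem and Pinsker's inequality are a familiar way of comparing a diffusion with its Euler scheme in total variation, as in Dalalyan~\cite{da17}, and Ng and Han~\cite{nh17} used them for the Picard iterates of (\ref{channel}). Lemma~\ref{coupling} is a continuity bound of the Alicki-Fannes type~\cite{af04, wi16, as19}, and proving such bounds by coupling is an idea found in~\cite{zh07, sa13, wi16}. What we add is the observation that, through (\ref{idea}), these two lemmas suffice for the approximation theorem. Both are proved in full below.

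The paper is arranged as follows. Section~\ref{notations} fixes the notation and lists the textbook facts we use. Section~\ref{extensions} states the two theorems and proves the two lemmas. Section~\ref{application} draws a consequence for decoding, and Sections~\ref{proof-sampling} and~\ref{proof-approximation} prove the theorems.

\section{Notations and Preliminaries} \label{notations}

We work on a probability space $(\Omega, \mathcal{F}, \PX)$ with a filtration $\{\mathcal{F}_t\}$. The message $M$ is $\mathcal{F}_0$-measurable and takes values in the finite set $\mathcal{M}$. The standard Brownian motion $B$ is adapted, and $B(t)-B(s)$ is independent of $\mathcal{F}_s$ for $s \leq t$. The horizon $T < \infty$ is fixed, and logarithms are natural.

The space $C[0, T]$ carries the sup-norm $\|\cdot\|$. As in~\cite{lh18}, the initial segment $y_0^t$ of a path $y$ is identified with the stopped path $r \mapsto y(r \wedge t)$, an element of $C[0, T]$. The encoder $g$ is thus a real function on $[0, T] \times \mathcal{M} \times C[0, T]$. A {\em grid} is a set $\Delta=\{0=t_0 < t_1 < \dots < t_n=T\}$, its {\em cells} are the intervals $[t_i, t_{i+1})$, and its {\em stepsize} $\delta_{\Delta}$ is the greatest length of a cell. We put $y(\Delta) \triangleq (y(t_0), \dots, y(t_n))$, and we write $\mu_U$ for the distribution of a random variable $U$.

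Since $\mathcal{M}$ is finite, for any random variable $U$ we have
\begin{equation} \label{information}
I(M; U)=H(M)-H(M|U), \quad H(M|U)=\sum_{m \in \mathcal{M}} \EX[\phi(\PX(M=m|U))],
\end{equation}
where $\phi(x) \triangleq -x \log x$ is continuous on $[0, 1]$. If $Z$ takes finitely many values, then
\begin{equation} \label{side-information}
H(M|U, Z) \leq H(M|U) \leq H(M|U, Z)+H(Z).
\end{equation}
The binary entropy function is $h(x) \triangleq \phi(x)+\phi(1-x)$.

The {\em total variation distance} between the distributions of $U$ and $V$ is
$$
d(U, V) \triangleq \sup\nolimits_A |\PX(U \in A)-\PX(V \in A)|.
$$
It does not increase when the same measurable map is applied to $U$ and $V$. Moreover, $d(U, V) \leq \PX(U \neq V)$, and any two distributions on $\mathbb{R}^k$ have a {\em maximal coupling}, for which equality holds. For a finite Borel measure on a metric space, the bounded continuous functions are dense in $L^1$ and in $L^2$. In particular, for $U, V$ with values in a metric space,
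\begin{equation} \label{test-functions}
d(U, V)=\sup \{|\EX[f(U)]-\EX[f(V)]|: f \mbox{ is continuous},\ 0 \leq f \leq 1\}.
\end{equation}

Finally, the {\em relative entropy} $D(\mu \| \nu)$ is convex in $\mu$, satisfies Pinsker's inequality $d(U, V) \leq \sqrt{D(\mu_U \| \mu_V)/2}$, and obeys the chain rule
\begin{equation} \label{chain-rule}
D(\mu_{M, \xi_0, \dots, \xi_{k-1}} \| \mu_M \times \nu_0 \times \dots \times \nu_{k-1})=\sum_{j=0}^{k-1} \EX[D(\mu_{\xi_j|M, \xi_0, \dots, \xi_{j-1}} \| \nu_j)]
\end{equation}
for real random variables $\xi_j$ and distributions $\nu_j$ on $\mathbb{R}$. For Gaussian distributions of variance $v$, one has $D(N(a, v) \| N(0, v))=a^2/(2v)$. The information-theoretic facts above can be found in~\cite{pw25}.

\section{The Two Extensions} \label{extensions}

We will refer to the following conditions on the channel (\ref{channel}):
\begin{itemize}
\item[(S)] \textbf{Solvability:} There is an adapted process $Y$ with continuous paths that satisfies (\ref{channel}). We fix any such $Y$.
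\item[(C)] \textbf{Continuity:} For each $m \in \mathcal{M}$, the function $(s, y) \mapsto g(s, m, y)$ is continuous on $[0, T] \times C[0, T]$.
\end{itemize}

\begin{rem} \label{comparison}
Condition (S) is contained in Condition (a) of~\cite{lh18}, which asks for a unique solution. Both (S) and (C) follow from Condition (d) of~\cite{lh18}, which reads
\begin{equation} \label{lipschitz}
|g(s, m, y)-g(t, m, z)| \leq L(|s-t|+\|y-z\|).
\end{equation}
For (C) this is clear. For (S), run Picard's iteration path by path, starting from $B$. The iterates $Y_k$ are continuous and adapted, and $\|Y_{k+1}-Y_k\| \leq \|Y_1-Y_0\| (LT)^k/k!$, so they converge uniformly to a solution.
\end{rem}

From now on, $\{\Delta_n\}$ is a sequence of grids, not necessarily nested or evenly spaced. The points of $\Delta_n$ are written $t_0, \dots, t_n$, with their dependence on $n$ suppressed.

\subsection{Extension by Sampling}

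By Remark~\ref{comparison}, the following statement contains both parts of~\cite[Theorem 3.2]{lh18}.

\begin{thm} \label{sampling-theorem}
Assume Condition (S), and let $\delta_{\Delta_n} \to 0$. Then, for each $m \in \mathcal{M}$,
\begin{equation} \label{posteriors}
\PX(M=m|Y(\Delta_n)) \to \PX(M=m|Y_0^T) \quad \mbox{in } L^2,
\end{equation}
and
$$
\lim_{n \to \infty} I(M; Y(\Delta_n))=I(M; Y_0^T).
$$
\end{thm}

The proof is given in Section~\ref{proof-sampling}.

\subsection{Extension by Approximation}

The Euler-Maruyama approximation of (\ref{channel}) on $\Delta_n$ is the continuous process $Y^{(n)}$ that starts at $0$, is linear between consecutive grid points, and satisfies
\begin{equation} \label{euler}
Y^{(n)}(t_{i+1})=Y^{(n)}(t_i)+\int_{t_i}^{t_{i+1}} g(s, M, Y_0^{(n), t_i}) ds+B(t_{i+1})-B(t_i)
\end{equation}
for $i=0, \dots, n-1$. Here $Y_0^{(n), t_i}$ is the path $Y^{(n)}$ stopped at $t_i$.

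We need two lemmas, neither of which involves the channel. The first says that a small causal drift is hard to detect, no matter how many samples are taken.

\begin{lem} \label{drift}
Let $\Delta$ be a grid, and let $\{u(s): 0 \leq s < T\}$ be an adapted process, each of whose paths is bounded and continuous on every cell of $\Delta$. Put $W(t) \triangleq B(t)+\int_0^t u(s) ds$. Then, for every $\varepsilon > 0$,
$$
d\big((M, W(\Delta)), (M, B(\Delta))\big) \leq \frac{\varepsilon \sqrt{T}}{2}+\PX\big(\sup\nolimits_s |u(s)| > \varepsilon\big).
$$
\end{lem}

\begin{proof}
Clipping $u$ to $[-\varepsilon, \varepsilon]$ preserves the hypotheses and changes $W$ only on the event $\{\sup_s |u(s)| > \varepsilon\}$. So we may assume that $|u| \leq \varepsilon$ and prove the bound $\varepsilon \sqrt{T}/2$.

Suppose first that $u$ is constant in time on each cell of a grid $\{s_0, \dots, s_k\} \supset \Delta$. Put $v_j \triangleq s_{j+1}-s_j$ and $\xi_j \triangleq W(s_{j+1})-W(s_j)$. Given $\mathcal{F}_{s_j}$, the increment $\xi_j$ has distribution $N(u(s_j) v_j, v_j)$, and
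$$
D\big(N(u(s_j) v_j, v_j) \,\|\, N(0, v_j)\big)=u(s_j)^2 v_j/2 \leq \varepsilon^2 v_j/2.
$$
The vector $(M, \xi_0, \dots, \xi_{j-1})$ is $\mathcal{F}_{s_j}$-measurable. Hence the distribution of $\xi_j$ given this vector is a mixture of such Gaussians, and by convexity it obeys the same bound. So, with $\nu_j=N(0, v_j)$, the relative entropy in (\ref{chain-rule}) is at most $\varepsilon^2 T/2$. The product measure in (\ref{chain-rule}) is the joint distribution of $M$ and the increments of $B$. Applying Pinsker's inequality, and then summing the increments to recover the samples on $\Delta$, we obtain the bound $\varepsilon \sqrt{T}/2$.

In general, cut each cell of $\Delta$ into $r$ equal pieces and freeze $u$ at the left endpoint of each piece. The previous case applies to the resulting process $W^{[r]}$, and $W^{[r]}(\Delta) \to W(\Delta)$ on every path as $r \to \infty$, by convergence of Riemann sums. Hence, for every continuous $f$ with $0 \leq f \leq 1$,
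\begin{multline*}
|\EX[f(M, W(\Delta))]-\EX[f(M, B(\Delta))]| \\
=\lim_{r \to \infty} |\EX[f(M, W^{[r]}(\Delta))]-\EX[f(M, B(\Delta))]| \leq \varepsilon \sqrt{T}/2,
\end{multline*}
and (\ref{test-functions}) finishes the proof.
\end{proof}

The second lemma turns total variation into mutual information, again with a bound that does not depend on the number of samples.

\begin{lem} \label{coupling}
Let $U, V$ be random vectors in $\mathbb{R}^k$, and let $\theta \triangleq d((M, U), (M, V))$. Then
$$
|I(M; U)-I(M; V)| \leq h(\theta)+\theta \log |\mathcal{M}|.
$$
\end{lem}

\begin{proof}
Only the distributions of $(M, U)$ and $(M, V)$ matter. Coupling $U$ and $V$ maximally given each value of $M$, we may therefore assume that $\PX(U \neq V)=\theta$. Let $Z=M$ if $U \neq V$, and let $Z=*$, a symbol outside $\mathcal{M}$, if $U=V$. Given $Z=*$, the vectors $U$ and $V$ coincide, and given any other value of $Z$, the message is known. Thus $H(M|U, Z)=H(M|V, Z)$, and (\ref{side-information}) gives
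\[
|H(M|U)-H(M|V)| \leq H(Z) \leq h(\theta)+\theta \log |\mathcal{M}|. \qedhere
\]
\end{proof}

By Remark~\ref{comparison}, the next statement contains~\cite[Theorem 3.6]{lh18}, where the hypothesis $\delta_{\Delta_n} \to 0$ is implicit.

\begin{thm} \label{approximation-theorem}
Assume Conditions (S) and (C), and let $\delta_{\Delta_n} \to 0$. Then
\begin{equation} \label{total-variation}
\theta_n \triangleq d\big((M, Y(\Delta_n)), (M, Y^{(n)}(\Delta_n))\big) \to 0,
\end{equation}
and
$$
\lim_{n \to \infty} I(M; Y^{(n)}(\Delta_n))=I(M; Y_0^T).
$$
\end{thm}

The proof is given in Section~\ref{proof-approximation}.

\section{An Application to Decoding} \label{application}

The intermediate conclusions (\ref{posteriors}) and (\ref{total-variation}) have an operational meaning. Assume (S) and (C), and let $\delta_{\Delta_n} \to 0$. The least probability of error in decoding $M$ from an observation $U$ is
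$$
P_e(U)=1-\EX\big[\max\nolimits_m \PX(M=m|U)\big],
$$
so (\ref{posteriors}) gives $P_e(Y(\Delta_n)) \to P_e(Y_0^T)$. By (\ref{total-variation}), the probability of error of any decoder designed for the discrete-time channel (\ref{euler}) changes by at most $\theta_n$ when it is fed the true samples $Y(\Delta_n)$ instead. Minimizing over decoders, we conclude that
$$
\lim_{n \to \infty} P_e(Y^{(n)}(\Delta_n))=P_e(Y_0^T).
$$
As in the two theorems, $T$, $M$ and $g$ are held fixed here; no uniformity over codes is asserted.

\section{Proof of Theorem~\ref{sampling-theorem}} \label{proof-sampling}

Let $\bar{Y}^{(n)}$ be the piecewise linear interpolation of the samples $Y(\Delta_n)$. Each value $\bar{Y}^{(n)}(t)$ is a convex combination of the two samples adjacent to $t$, and the paths of $Y$ are uniformly continuous. So, on every path,
\begin{equation} \label{modulus}
\|\bar{Y}^{(n)}-Y\| \leq w_n \triangleq \sup_{|s-t| \leq \delta_{\Delta_n}} |Y(s)-Y(t)| \to 0.
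\end{equation}

Fix $m$, and put $p \triangleq \PX(M=m|Y_0^T)$ and $p_n \triangleq \PX(M=m|Y(\Delta_n))$. Then $p_n=\EX[p|Y(\Delta_n)]$ is the best mean-square approximation of $p$ by a function of $Y(\Delta_n)$. For any bounded continuous $f: C[0, T] \to \mathbb{R}$, the variable $f(\bar{Y}^{(n)})$ is such a function. Hence, by (\ref{modulus}) and bounded convergence,
$$
\limsup_{n \to \infty} \EX[(p-p_n)^2] \leq \lim_{n \to \infty} \EX[(p-f(\bar{Y}^{(n)}))^2]=\EX[(p-f(Y_0^T))^2].
$$
The right-hand side can be made arbitrarily small, because $p$ is a bounded measurable function of $Y_0^T$ and the functions $f$ are dense in $L^2(\mu_{Y_0^T})$. This proves (\ref{posteriors}). Since $\phi$ is bounded and continuous on $[0, 1]$, it follows that $\EX[\phi(p_n)] \to \EX[\phi(p)]$. Summing over $m$ as in (\ref{information}) completes the proof. \qed

\section{Proof of Theorem~\ref{approximation-theorem}} \label{proof-approximation}

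We keep the notations $\bar{Y}^{(n)}$ and $w_n$ of Section~\ref{proof-sampling}.

{\bf Step 1.} We first prove (\ref{idea}). The recursion (\ref{euler}) defines a measurable map $F_n$ such that $Y^{(n)}(\Delta_n)=F_n(M, B(\Delta_n))$. Define
\begin{equation} \label{defect}
u_n(s) \triangleq g(s, M, Y_0^s)-g(s, M, \bar{Y}_0^{(n), t_i}), \quad t_i \leq s < t_{i+1},
\end{equation}
and $W_n(t) \triangleq B(t)+\int_0^t u_n(s) ds$. Then the channel equation (\ref{channel}) gives $Y(0)=0$ and
$$
Y(t_{i+1})=Y(t_i)+\int_{t_i}^{t_{i+1}} g(s, M, \bar{Y}_0^{(n), t_i}) ds+W_n(t_{i+1})-W_n(t_i).
$$
This is the recursion (\ref{euler}) with $W_n$ in place of $B$. Therefore $Y(\Delta_n)=F_n(M, W_n(\Delta_n))$.

{\bf Step 2.} We next check that $u_n$ is causal and small. The stopped path $\bar{Y}_0^{(n), t_i}$ depends only on $Y(t_0), \dots, Y(t_i)$, so $u_n$ is adapted. By (C) and the continuity of $s \mapsto Y_0^s$, each path of $u_n$ is bounded and continuous on every cell. Moreover, for $t_i \leq s < t_{i+1}$,
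\begin{equation} \label{close}
\|Y_0^s-\bar{Y}_0^{(n), t_i}\| \leq w_n.
\end{equation}
Indeed, at times $r \leq t_i$ this is (\ref{modulus}), and at times $r > t_i$ the two paths differ by $Y(r \wedge s)-Y(t_i)$. It follows that, on every path,
\begin{equation} \label{small}
\sup\nolimits_s |u_n(s)| \to 0.
\end{equation}
Under the Lipschitz condition (\ref{lipschitz}) this is immediate, since $|u_n| \leq L w_n$. Under (C) alone, a failure of (\ref{small}) would give, along a subsequence, times $s_n \to s \in [0, T]$ with $|u_n(s_n)|$ bounded away from $0$. But by (\ref{close}), both paths that enter $u_n(s_n)$ in (\ref{defect}) converge to $Y_0^s$, so (C) forces $u_n(s_n) \to 0$.

{\bf Step 3.} We now apply the two lemmas. By Step 1 and Lemma~\ref{drift}, for every $\varepsilon > 0$,
$$
\theta_n \leq d\big((M, W_n(\Delta_n)), (M, B(\Delta_n))\big) \leq \frac{\varepsilon \sqrt{T}}{2}+\PX\big(\sup\nolimits_s |u_n(s)| > \varepsilon\big).
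$$
The last term tends to $0$ by (\ref{small}), and $\varepsilon$ is arbitrary, so $\theta_n \to 0$. Lemma~\ref{coupling} then gives
$$
|I(M; Y^{(n)}(\Delta_n))-I(M; Y(\Delta_n))| \leq h(\theta_n)+\theta_n \log |\mathcal{M}| \to 0,
$$
and Theorem~\ref{sampling-theorem} completes the proof. \qed

\end{document}
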